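# Exact Bonferroni-Free Sequential Selection Among Convex Hypotheses on a Normal Mean with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully sequential selection procedures usually compare $K$ systems in pairs and divide the error probability by $K-1$. This paper proves that, for normal outputs with every system observed at each iteration, the decision to stop needs no such correction. There are four results. (1) Take any boundary for a two-sided sequential $t$-test of level $\alpha$ on one mean, and stop when one system exceeds it in its paired $t$-tests against all others. The probability of a wrong selection is at most $\alpha$ for every $K$, every mean vector, and every unknown positive definite covariance matrix, with variances re-estimated at each iteration. (2) The same boundary is valid for choosing among any countable family of disjoint open convex hypotheses on a normal mean, in any dimension. The evidence for false hypotheses is dominated, jointly over all sample sizes, by the absolute $t$-statistics of a single null sample. (3) The error bound is exact in the worst case. (4) For independent systems, under growth conditions on the boundary and the sample size, the number of iterations is first-order optimal as $\alpha\to0$, uniformly in $K$ and the configuration.

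**Keywords:** ranking and selection • generalized likelihood ratio statistics • sequential $t$-test • isoperimetric inequality

## 1. Introduction

Ranking and selection (R&S) seeks the system with the largest mean among $K$ systems that can be observed only with noise. A fixed-precision procedure samples until it can name that system with probability of correct selection (PCS) at least $1-\alpha$. In simulation the variances are unknown and unequal, and common random numbers introduce unknown correlations.

The standard approach combines pairwise tests with the Bonferroni correction. It is used with an indifference zone (Kim and Nelson 2001, 2006) and without one (Fan et al. 2016). The factor $K-1$ also appears in the generalized likelihood ratio (GLR) thresholds of best-arm identification (Garivier and Kaufmann 2016, Kaufmann and Koolen 2021). Sequential tests among convex hypotheses (Juditsky and Nemirovski 2015) and confidence sequences for ranks (Khosravi and Huo 2026) likewise pay for multiplicity.

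Several methods avoid the correction by other means. Frazier (2014) relies on an indifference zone. Jamieson et al. (2014) use a particular sampling rule and enlarged constants. Kim and Ramdas (2025) split a sample of fixed size.

Our starting point is Wang, Wan, and Chen (2023), who view R&S as a single test among $K$ composite hypotheses. They seek a procedure that is Bonferroni-free, can be monitored continuously, handles unknown variances, and does not overshoot its PCS. As de Heide (2026) observes, such a reformulation does not by itself remove multiplicity. Indeed, the adaptive likelihood of Wang et al. (2023) carries a penalty that grows linearly with the number of systems being sampled (Section 2.2).

More is known for a single analysis at a fixed sample size. Gutmann and Maymin (1987) showed that an uncorrected two-sided test of the winner against the runner-up verifies the best of $K$ independent normal populations with a common variance. Hung and Fithian (2019) treated exponential families, and Sood (2025) treated an arbitrary known covariance matrix.

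We show that this phenomenon holds under continuous monitoring, with an unknown covariance matrix, and for all disjoint convex hypotheses. For independent and identically distributed (i.i.d.) normal vectors, the resulting procedures have the following features.

1. **One-dimensional critical values.** Any two-sided sequential $z$-boundary or $t$-boundary for one mean retains its level, whatever the dimension and the number of hypotheses (Theorems 1 and 3). The dimension may exceed the sample size. To our knowledge, the result for unknown covariance is new even for a single analysis.
2. **An exact guarantee.** For every $K\ge3$, the worst error probability over covariance matrices and configurations with a unique best system equals the level of the boundary (Theorem 5).
3. **Efficiency uniformly in $K$.** For independent systems, as $\alpha\to0$ and under the growth conditions of Theorems 2 and 4, no valid procedure can finish with a fixed fraction fewer observations from its most sampled system. This includes adaptive procedures that know the variances.

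The proofs run the sample backward in time, where its law does not depend on the mean, and apply an isoperimetric inequality at each step. Time reversal is familiar in the theory of confidence sequences (e.g., Manole and Ramdas 2023). The isoperimetric inequalities and the comparison of monotone Markov chains are classical.

Section 2 gives the model and two lemmas. Sections 3 and 4 treat known and unknown covariance. Section 5 discusses exactness, indifference zones, elimination, and the limits of the results. Section 6 concludes.

## 2. Problem Statement and Methodology Overview

### 2.1. Problem Setup

**Assumption 1.** *The observations $X_1,X_2,\dots$ are i.i.d. $\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite.*

Write $\bar X_n$ for the sample mean and $S_n$, $n\ge2$, for the sample covariance matrix with divisor $n-1$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

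In R&S, $d=K$, and $X_n$ holds one output from each system. Let $\sigma_{ij}^2$ and $s_{ij,n}^2$ be the true and sample variances of the difference between systems $i$ and $j$. The paired statistics are

$$z_{ij,n}=\frac{\sqrt n(\bar X_{i,n}-\bar X_{j,n})}{\sigma_{ij}},\qquad t_{ij,n}=\frac{\sqrt n(\bar X_{i,n}-\bar X_{j,n})}{s_{ij,n}}.$$

Fixed unequal allocations are covered by letting $X_n$ be a vector of batch means.

### 2.2. Multiple Convex Hypothesis Testing Model

We must choose among hypotheses $H_i:\mu\in\Theta_i$, $i\in I$.

**Assumption 2.** *The set $I$ is finite or countable, and the sets $\Theta_i\subseteq\mathbb R^d$ are open, convex, and pairwise disjoint.*

Assumptions 1 and 2 hold throughout. The sets need not cover $\mathbb R^d$. R&S is the case $\Theta_i=\{x:x_i>x_j\text{ for all }j\ne i\}$. Other cases are selecting the best $m$ systems, ranking all systems, classifying every system against a standard, and finding the optimal vertex of a polytope for the linear objective $\mu$.

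For a positive semidefinite matrix $C=AA^\top$, define the ellipsoid $\mathcal E(x,C,r)=\{x+Ay:\|y\|\le r\}$. It does not depend on the choice of the possibly rectangular factor $A$. The *depth* of $x$ in $\Theta_i$ is

$$\rho_i(x,C)=\sup\{r\ge0:\mathcal E(x,C,r)\subseteq\Theta_i\},\qquad\sup\emptyset=0.$$

Because $\Theta_i$ is open, $\rho_i(x,C)>r$ if and only if $\mathcal E(x,C,r)\subseteq\Theta_i$. Our test statistics are

$$Z_{i,n}=\sqrt n\,\rho_i(\bar X_n,\Sigma),\qquad T_{i,n}=\sqrt n\,\rho_i(\bar X_n,S_n).$$

At each $n$, they are positive for at most one $i$. In R&S,

$$Z_{i,n}=\Big(\min_{j\ne i}z_{ij,n}\Big)^+,\qquad T_{i,n}=\Big(\min_{j\ne i}t_{ij,n}\Big)^+.$$

These are GLR statistics. The log GLR against $\mu\notin\Theta_i$ is $Z_{i,n}^2/2$ when $\Sigma$ is known. It is $(n/2)\log(1+T_{i,n}^2/(n-1))$ when $\Sigma$ is unknown and $n>d$.

Wang et al. (2023) replace the maximized likelihood by a product of one-step predictive densities after $n_0$ warm-up iterations. With known variances and all systems sampled, this lowers the log likelihood by

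$$\sum_{l=n_0+1}^n\sum_{j=1}^K\frac{(X_{j,l}-\bar X_{j,l-1})^2}{2l\,\Sigma_{jj}},$$

whose mean is about $(K/2)\log(n/n_0)$. Our statistics carry no such penalty, and our proofs do not use their results.

### 2.3. Meta Procedure and Some Essential Properties

A *boundary* is a deterministic sequence $b=(b_n)$ in $[0,\infty]$. Setting $b_n=\infty$ skips an analysis, so fixed-sample and group sequential tests are included.

**Algorithm 1** ($Proc(\Lambda,b)$, where $\Lambda$ is $Z$ or $T$)**.** For $n=1,2,\dots$:

1. Observe $X_n$.
2. If $\Lambda_{i,n}$ is defined and exceeds $b_n$ for some $i$, set $\tau=n$, return $H_i$, and stop.

Let $I_0=\{i:\mu\notin\Theta_i\}$ index the false hypotheses. Put $\rho=\sup_{i\in I_0}\rho_i$ and

$$Z_n^\dagger=\sqrt n\,\rho(\bar X_n,\Sigma),\qquad T_n^\dagger=\sqrt n\,\rho(\bar X_n,S_n).$$

These are almost surely finite, because each false $\Theta_i$ lies in a half-space.

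The *reference problem* has $d=1$, $\mu=0$, $\Sigma=1$, and the two false hypotheses $(0,\infty)$ and $(-\infty,0)$. There, $Z_n^\dagger$ and $T_n^\dagger$ are the absolute $z$- and $t$-statistics of a standard normal sample. Denote them by $Z_n^\circ$ and $T_n^\circ$. The *levels* of a boundary are

$$\alpha_Z(b)=\mathrm P(\exists n\ge1:Z_n^\circ>b_n),\qquad\alpha_T(b)=\mathrm P(\exists n\ge2:T_n^\circ>b_n).$$

We will show that the reference problem is the worst case. Two lemmas are needed.

The first concerns either of two probability spaces:

- $\mathbb R^k$ with Euclidean distance and standard normal law $\nu$. Here put $F=\Phi$.
- The unit sphere in $\mathbb R^k$, $k\ge2$, with angular distance and uniform law $\nu$. Here $F(a)$ is the measure of a cap of radius $a$. Thus $F'$ is proportional to $\sin^{k-2}$ on $(0,\pi)$ and vanishes elsewhere.

Let $A^s$ be the open $s$-neighborhood of a Borel set $A$. The isoperimetric inequality states that

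$$\nu(A)=F(a)\in(0,1)\quad\Longrightarrow\quad\nu(A^s)\ge F(a+s)\quad\text{for all }s>0.\tag{1}$$

It is due to Lévy and Schmidt on the sphere, and to Sudakov, Tsirelson, and Borell in Gaussian space; see Ledoux (2001, Chapter 2).

**Lemma 1.** *Fix $s>0$, with $s<\pi/2$ on the sphere. Put $J(p)=F(F^{-1}(p)-s)$ and $H(p)=J(p)+J(1-p)$. Then $H$ is nondecreasing on $[1/2,1)$. If countably many Borel sets $A_i$ have pairwise disjoint $s$-neighborhoods, and $\nu(A_i)\le J(p)$ for all $i$ and some $p\in[1/2,1)$, then*

$$\sum_i\nu(A_i)\le H(p).$$

**Proof of Lemma 1.** We have $J'(F(a))=F'(a-s)/F'(a)$, which is nondecreasing in $a$ because $F'$ is log-concave. So $J$ is convex, with $J(0+)=0$. Consequently $J(x)/x$ is nondecreasing, and $H$ is nondecreasing on $[1/2,1)$.

Discard the sets of measure zero and put $p_i=F(F^{-1}(\nu(A_i))+s)$. Then $\nu(A_i)=J(p_i)$ and $p_i\le p$. By (1) and disjointness, $\sum_ip_i\le1$. Let $q=\max_ip_i$.

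If $q\le1/2$, then $J(p_i)\le2p_iJ(1/2)$ for every $i$, so $\sum_iJ(p_i)\le H(1/2)\le H(p)$.

If $q>1/2$, the other $p_i$ sum to at most $1-q$, and each satisfies $J(p_i)\le p_iJ(1-q)/(1-q)$. Hence $\sum_iJ(p_i)\le H(q)\le H(p)$. □

The second lemma is the usual comparison with a monotone Markov chain (Kamae et al. 1977), read backward in time.

**Lemma 2.** *Let $(R_n)_{n\ge n_1}$ and $(R_n^\circ)_{n\ge n_1}$ be random sequences in $[0,\infty)$. For $n>n_1$, let $Q_n(a,r)$ be nondecreasing in $a$. Suppose that, for all $r>0$:*

*(a) $\mathrm P(R_n>r)\le\mathrm P(R_n^\circ>r)$ for every $n\ge n_1$;*

*(b) $\mathrm P(R_{n-1}>r\mid R_n,R_{n+1},\dots)\le Q_n(R_n,r)$ for every $n>n_1$, with equality when $R$ is replaced by $R^\circ$.*

*Then the sequences can be coupled so that $R_n\le R_n^\circ$ for all $n$.*

**Proof of Lemma 2.** Fix $N$. Generate $R_N,R_{N-1},\dots,R_{n_1}$ in that order by applying conditional quantile functions to independent uniform variables. Generate $R_N^\circ,\dots,R_{n_1}^\circ$ from the same uniforms. By (a), $R_N\le R_N^\circ$. By (b) and monotonicity, $R_n\le R_n^\circ$ implies $R_{n-1}\le R_{n-1}^\circ$.

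Extend both sequences by zeros after $N$. Their joint laws live on a compact countable product of copies of $[0,\infty]$, so they have a weak limit point as $N\to\infty$. This limit has the required marginals and is supported on the closed set where all the inequalities hold. □

We also use one geometric fact. Let $(C_i)$ be countably many disjoint open convex sets in $\mathbb R^k$. Call $a=\sup_i\operatorname{dist}(0,\mathbb R^k\setminus C_i)$ their *depth at the origin*, and suppose it is finite. Each $C_i$ omits a point of norm at most $a$. Separating that point from $C_i$ gives a unit vector $e_i$ with

$$C_i\subseteq\{y:\langle e_i,y\rangle>-a\}.\tag{2}$$

## 3. Setting of Normality with Known Covariance

### 3.1. A Concrete Procedure

Any two-sided boundary may be used in $Proc(Z,b)$, including those of group sequential testing (Jennison and Turnbull 2000). For any $m>0$, the normal mixture boundary of Robbins (1970),

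$$b_n^2=\Big(1+\frac mn\Big)\log\frac{n+m}{m\alpha^2},\tag{3}$$

has $\alpha_Z(b)\le\alpha$.

### 3.2. Statistical Validity

**Theorem 1.** *Under Assumptions 1 and 2, there is a coupling in which $Z_n^\dagger\le Z_n^\circ$ for all $n\ge1$. Hence, for every boundary $b$,*

$$\mathrm P(\exists n,\ \exists i\in I_0:Z_{i,n}>b_n)\le\alpha_Z(b).$$

*If some hypothesis is true and $b_n=o(\sqrt n)$, then $Proc(Z,b)$ stops almost surely and returns it with probability at least $1-\alpha_Z(b)$.*

**Proof of Theorem 1.** *Step 1: a one-step inequality.* Let $(C_i)$ be as in (2), with depth $a$ at the origin. Let $\xi$ be standard normal in $\mathbb R^k$, and let $h,r>0$. We claim that

$$\mathrm P(\text{some }C_i\text{ contains the closed ball of radius }r\text{ about }h\xi)\le\Phi\Big(\frac{a-r}h\Big)+\Phi\Big(\frac{-a-r}h\Big).\tag{4}$$

Let $A_i$ be the open set of values of $\xi$ for which $C_i$ contains the ball, and put $s=r/h$. The neighborhoods $A_i^s\subseteq h^{-1}C_i$ are disjoint. By (2), $\nu(A_i)\le\Phi(a/h-s)$. Lemma 1 with $p=\Phi(a/h)$ gives (4), and shows that its right side is nondecreasing in $a$. Equality holds when the $C_i$ are the two sides of a hyperplane.

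*Step 2: the backward chain.* For $n\ge2$, put

$$h_n=\frac1{\sqrt{n(n-1)}},\qquad Y_n=\frac{\bar X_{n-1}-\bar X_n}{h_n}.\tag{5}$$

These are the Helmert contrasts. The vectors $Y_2,\dots,Y_n$ are i.i.d. $\mathcal N(0,\Sigma)$ and are independent of $(\bar X_n,X_{n+1},X_{n+2},\dots)$.

Let $R_n=\rho(\bar X_n,\Sigma)$ and condition on $(\bar X_n,X_{n+1},\dots)$. The sets

$$C_i=\{y:\bar X_n+\Sigma^{1/2}y\in\Theta_i\},\qquad i\in I_0,$$

have depth $R_n$ at the origin. With $h=h_n$ and $\xi=\Sigma^{-1/2}Y_n$, the event in (4) is $\{R_{n-1}>r\}$. This proves condition (b) of Lemma 2, with equality in the reference problem.

For condition (a), use $C_i=\{y:\mu+\Sigma^{1/2}y\in\Theta_i\}$, $i\in I_0$, and $h=n^{-1/2}$. The depth at the origin is zero, so (4) gives $\mathrm P(R_n>r)\le2\bar\Phi(r\sqrt n)$, again with equality in the reference problem. Lemma 2 now gives the coupling and the error bound.

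*Step 3: termination.* If $\mu\in\Theta_i$, then $\liminf_nZ_{i,n}/\sqrt n>0$ almost surely, by the strong law and the openness of $\Theta_i$. □

### 3.3. Asymptotic Efficiency

For general hypotheses, the time needed to certify an answer is controlled by the time at which the sample mean gives that answer.

**Proposition 1.** *If $\mu\in\Theta_i$ and $D=\rho_i(\mu,\Sigma)<\infty$, then for $n<N$,*

$$\mathrm P\big(Z_{i,N}\ge(\sqrt N-\sqrt n)D\big)\ge\mathrm P(\bar X_n\in\Theta_i).$$

**Proof of Proposition 1.** With $t=\sqrt{n/N}$, the vector $\bar X_N$ has the law of $(1-t)\mu+t\bar X_n$. If $\bar X_n\in\Theta_i$, convexity gives that point depth at least $(1-t)D$. □

For R&S with independent systems we can compare with every valid procedure.

**Assumption 3.** *The problem is R&S with $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)$, and $\Delta_j=\mu_1-\mu_j>0$ for $j\ge2$.*

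A *competitor* is any procedure whose probability of selecting an inferior system is at most $\alpha$ at every mean vector with a unique best system. It may sample adaptively, know the variances, and be tuned to the actual $\mu$.

For $\gamma\in(0,1)$, call $n$ *$\gamma$-attainable* if some competitor, with probability at least $\gamma$ under $\mu$, selects system 1 after at most $n$ observations from each system.

We repeatedly use the elementary bound

$$\bar\Phi(a+t)\le e^{-at-t^2/2}\,\bar\Phi(a),\qquad t\ge0.\tag{6}$$

**Lemma 3.** *Under Assumption 3, put $c=\sqrt{2\log(5/\gamma)}$ and $z=\bar\Phi^{-1}(\alpha)-c$, and suppose $z\ge0$. If $n$ is $\gamma$-attainable, then*

$$u_j:=\frac{\sqrt n\,\Delta_j-z\sigma_{1j}}{\sigma_j}\ge0\quad(j\ge2),\qquad\sum_{j\ge2}\bar\Phi(u_j)\le\frac{16}\gamma.$$

**Proof of Lemma 3.** Let $E$ be the event in the definition of attainability. It depends only on the first $n$ observations of each system and on independent randomization. Its probability $\mathrm P_\lambda(E)$ is therefore continuous in the mean vector $\lambda$. Hence $\mathrm P_\lambda(E)\le\alpha$ whenever $\lambda_j\ge\lambda_1$ for some $j\ge2$.

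Apply the Neyman–Pearson lemma at the point of $\{\lambda_1=\lambda_j\}$ nearest to $\mu$ in Mahalanobis distance. It gives $\gamma\le\Phi(\sqrt n\Delta_j/\sigma_{1j}-z-c)$. Because $\gamma>\Phi(-c)$, we get $u_j\ge0$.

Put $p_j=\bar\Phi(u_j)$ and $M=16/\gamma$. Suppose that $\sum_jp_j>M$, and choose a set $\mathcal J$ with $M<\sum_{\mathcal J}p_j\le M+1$. Define

$$\xi_j=\frac{\sqrt n(\bar X_{j,n}-\mu_j)}{\sigma_j},\qquad x_j=\frac{z\sigma_1}{\sigma_{1j}},\qquad y_j=\frac{z\sigma_j}{\sigma_{1j}},$$

so that $x_j^2+y_j^2=z^2$. Obtain $\lambda^j$ from $\mu$ by lowering the mean of $\xi_1$ by $x_j$ and raising that of $\xi_j$ by $u_j+y_j$. Systems 1 and $j$ then tie. The likelihood ratio of $\lambda^j$ to $\mu$ is

$$L_j=e^{-x_j\xi_1-x_j^2/2}\,\ell_j(\xi_j),\qquad\ell_j(v)=e^{(u_j+y_j)v-(u_j+y_j)^2/2}.$$

Let $U_j=\min\{1,\ p_j\ell_j(\xi_j)/\bar\Phi(y_j)\}$. We claim that $\mathbb EU_j\ge p_j$. Because $\ell_j$ is nondecreasing, either $U_j=1$ on $\{\xi_j\ge u_j\}$, or the truncation is inactive on $\{\xi_j\le u_j\}$. In the first case the claim is immediate. In the second it follows from $\mathbb E[\ell_j(\xi_j);\xi_j\le u_j]=\bar\Phi(y_j)$.

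The $U_j$ are independent and lie in $[0,1]$. Thus $U=\sum_{\mathcal J}U_j$ has variance at most its mean, which exceeds $M$. Chebyshev's inequality gives $\mathrm P(U<M/2)\le4/M=\gamma/4$. Also $\mathrm P(\xi_1>c)\le\gamma/5$. So

$$E'=E\cap\{U\ge M/2,\ \xi_1\le c\}$$

has probability at least $\gamma/2$.

By (6), $\bar\Phi(y_j)\ge e^{x_j^2/2}\bar\Phi(z)$. On $E'$ we therefore have $p_jL_j\ge e^{-cz}\bar\Phi(z)U_j$. It follows that

$$\frac{17\alpha}\gamma\ge\sum_{\mathcal J}p_j\,\mathrm P_{\lambda^j}(E)\ge\frac\gamma2\cdot\frac M2\,e^{-cz}\bar\Phi(z)=4e^{-cz}\bar\Phi(z).$$

But (6) also gives $\alpha=\bar\Phi(z+c)\le(\gamma/5)e^{-cz}\bar\Phi(z)$. Together these imply $17/5\ge4$, a contradiction. □

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$. Consider any sequence of problems satisfying Assumption 3 in which $\alpha\to0$, while $K$, $\mu$, and the variances vary arbitrarily. In each problem let $n$ be $\gamma$-attainable, put $N=\lceil(1+\varepsilon)n\rceil$, and use a boundary with*

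$$b_N^2\le(2+o(1))\log(1/\alpha).\tag{7}$$

*Then $Proc(Z,b)$ satisfies $\mathrm P(\tau\le N)\to1$.*

Boundary (3), with $m$ fixed, satisfies (7) when $n\to\infty$ and $\log n=o(\log(1/\alpha))$. The theorem concerns the number of iterations. An adaptive competitor may use fewer observations in total.

**Proof of Theorem 2.** Take $z$ and $u_j$ from Lemma 3. Put $\kappa=\sqrt{N/n}\ge\sqrt{1+\varepsilon}$, and now let $\xi_j=\sqrt N(\bar X_{j,N}-\mu_j)/\sigma_j$. Then

$$\sqrt N(\bar X_{1,N}-\bar X_{j,N})=\kappa z\sigma_{1j}+\kappa u_j\sigma_j+\sigma_1\xi_1-\sigma_j\xi_j.\tag{8}$$

Let $x=\sqrt z$. By (6) and Lemma 3, with probability at least $1-(17/\gamma)e^{-x^2/2}$ we have $\xi_1\ge-x$ and $\xi_j\le u_j+x$ for all $j\ge2$. On this event, (8) gives $Z_{1,N}\ge\kappa z-2x$. Because $z^2\sim2\log(1/\alpha)$, this eventually exceeds $b_N$. □

## 4. Setting of Normality with Unknown Covariance

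We now assume no knowledge of $\Sigma$. If $d\ge n$, the ellipsoids $\mathcal E(\bar X_n,S_n,r)$ are flat and almost surely miss $\mu$. Nevertheless, a one-dimensional radius still suffices to certify a convex hypothesis.

### 4.1. A Concrete Procedure

Sequential $t$-boundaries can be obtained from scale-invariant mixture martingales (Lai 1976). Wang and Ramdas (2025) show that, for $m>0$ and i.i.d. centered normal scalars $X_l$,

$$\sqrt{\frac m{n+m}}\left(1-\frac{(\sum_{l\le n}X_l)^2}{(n+m)\sum_{l\le n}X_l^2}\right)^{-n/2}$$

is a nonnegative martingale with mean one in the scale-invariant filtration. It exceeds $1/\alpha$ exactly when $T_n^\circ>b_n$, where

$$b_n^2=\frac{(n-1)(q_n-1)}{\big(1-mq_n/(n+m)\big)^+},\qquad q_n=\Big(\frac{n+m}{m\alpha^2}\Big)^{1/n},\tag{9}$$

and division by zero gives $\infty$. The maximal inequality yields $\alpha_T(b)\le\alpha$.

In R&S, $Proc(T,b)$ selects system $i$ as soon as $t_{ij,n}>b_n$ for all $j\ne i$. The boundary does not involve $K$.

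### 4.2. Statistical Validity

The following is our main result.

**Theorem 3.** *Under Assumptions 1 and 2, there is a coupling in which $T_n^\dagger\le T_n^\circ$ for all $n\ge2$. Hence, for every dimension $d$, every $(\mu,\Sigma)$, and every boundary $b$,*

$$\mathrm P(\exists n\ge2,\ \exists i\in I_0:T_{i,n}>b_n)\le\alpha_T(b).$$

*If some hypothesis is true and $b_n=o(\sqrt n)$, then $Proc(T,b)$ stops almost surely and returns it with probability at least $1-\alpha_T(b)$.*

Removing one observation moves the sample mean in a random direction and deletes that direction from the residuals. The ball in (4) therefore becomes a disc tangent to a sphere.

**Lemma 4.** *Let $k\ge2$ and $h,r>0$. Let $(C_i)$ be countably many disjoint open convex subsets of $\mathbb R^k$ with depth $a<\infty$ at the origin. For $w$ uniform on the unit sphere, put*

$$D(w)=\{hw+y:y\perp w,\ \|y\|\le r\}.$$

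*Then*

$$\mathrm P(D(w)\subseteq C_i\text{ for some }i)\le Q(a,r):=\mathrm P\Big(|a+hw_1|>r\sqrt{1-w_1^2}\Big).$$

*Equality holds when the $C_i$ are the two sides of a hyperplane. Moreover, $Q(a,r)$ is nondecreasing in $a\ge0$.*

**Proof of Lemma 4.** Let $A_i=\{w:D(w)\subseteq C_i\}$, an open subset of the sphere. Put $s=\arctan(r/h)$ and $g=\sqrt{h^2+r^2}$. If a unit vector $e$ makes angle $\vartheta\in[0,\pi]$ with $w$, then

$$\min_{y\in D(w)}\langle e,y\rangle=h\cos\vartheta-r\sin\vartheta=g\cos(\vartheta+s).\tag{10}$$

Applying (10) to $e$ and $-e$ gives the equality statement.

*Case 1: $a>h$.* One set $C_i$ contains the whole sphere of radius $h$. Since $hw\in D(w)$, no other set can contain $D(w)$. By (2) and (10),

$$\nu(A_i)\le\mathrm P\Big(a+hw_1>r\sqrt{1-w_1^2}\Big)=Q(a,r).$$

Because $a+hw_1\ge0$ for $a\ge h$, the function $Q(\cdot,r)$ is nondecreasing on $[h,\infty)$.

*Case 2: $a\le h$.* Let $\beta=\arccos(-a/g)$. Since $a/g\le\cos s$, we have $\pi/2\le\beta\le\pi-s$. For $\vartheta\in[0,\pi]$, it follows that $\vartheta+s\le2\pi-\beta$ and $\vartheta+s\le\pi+\beta$. Therefore

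$$g\cos(\vartheta+s)>-a\iff\vartheta<\beta-s,\qquad g\cos(\vartheta+s)>a\iff\vartheta<\pi-\beta-s.$$

Put $p=F(\beta)\in[1/2,1)$ and use the notation of Lemma 1 on the sphere. By (2) and (10),

$$\nu(A_i)\le F(\beta-s)=J(p),\qquad Q(a,r)=F(\beta-s)+F(\pi-\beta-s)=H(p).$$

As $p$ increases with $a$, the function $Q(\cdot,r)$ is nondecreasing on $[0,h]$.

It remains to check that the $s$-neighborhoods of the $A_i$ are disjoint. Suppose $w\in A_i$ and $w'\in A_j$ make an angle $\omega\le2s<\pi$. The point

$$y=\frac{h(w+w')}{1+\cos\omega}$$

satisfies $\langle y,w\rangle=\langle y,w'\rangle=h$ and

$$\|y-hw\|=\|y-hw'\|=h\tan(\omega/2)\le r.$$

Thus $y\in D(w)\cap D(w')\subseteq C_i\cap C_j$, which forces $i=j$. Lemma 1 now gives $\sum_i\nu(A_i)\le H(p)=Q(a,r)$. □

**Proof of Theorem 3.** Put $W_n=(n-1)S_n$ and

$$R_n=\rho(\bar X_n,W_n)=\frac{T_n^\dagger}{\sqrt{n(n-1)}}.$$

We verify the conditions of Lemma 2 with $n_1=2$.

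*Condition (b).* Fix $n\ge3$ and let $\mathcal G_n=\sigma(\bar X_n,W_n,X_{n+1},X_{n+2},\dots)$. The variables $R_n,R_{n+1},\dots$ are $\mathcal G_n$-measurable.

Let $B$ be the $d\times(n-1)$ matrix with columns $Y_2,\dots,Y_n$ from (5), and let $e$ be the last coordinate vector of $\mathbb R^{n-1}$. Then

$$W_n=BB^\top,\qquad\bar X_{n-1}=\bar X_n+h_nBe,\qquad W_{n-1}=B(I-ee^\top)B^\top.$$

Let $O$ be a uniformly distributed orthogonal matrix of order $n-1$, independent of the data. Replacing $B$ by $BO$ preserves its joint law with $(\bar X_n,X_{n+1},\dots)$ and leaves $W_n$ unchanged. Hence, jointly with the variables generating $\mathcal G_n$, the pair $(\bar X_{n-1},W_{n-1})$ has the law of

$$\big(\bar X_n+h_nBw,\ B(I-ww^\top)B^\top\big),$$

where $w=Oe$ is uniform on the sphere and independent of the data. The ellipsoid of radius $r$ for this pair is exactly $\bar X_n+B\,D(w)$, with $h=h_n$.

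Condition on the data and set

$$C_i=\{y\in\mathbb R^{n-1}:\bar X_n+By\in\Theta_i\},\qquad i\in I_0.$$

These sets are open, convex, and disjoint, whatever the rank of $B$. Their depth at the origin is $R_n$. Apply Lemma 4 with $k=n-1$ and $h=h_n$, and write $Q_n$ for its function $Q$. The resulting bound is $\mathcal G_n$-measurable, so

$$\mathrm P(R_{n-1}>r\mid\mathcal G_n)\le Q_n(R_n,r).$$

In the reference problem, the $C_i$ are the two sides of a hyperplane, so equality holds.

*Condition (a).* Fix $n\ge2$. Now let $B$ have columns $X_1-\mu,\dots,X_n-\mu$, and let $e=n^{-1/2}(1,\dots,1)^\top$. Then

$$\bar X_n=\mu+n^{-1/2}Be,\qquad W_n=B(I-ee^\top)B^\top.$$

The same rotation replaces $e$ by an independent uniform vector $w$. The sets $\{y\in\mathbb R^n:\mu+By\in\Theta_i\}$, $i\in I_0$, all omit the origin, so their depth there is zero. Lemma 4 with $k=n$ and $h=n^{-1/2}$ gives $\mathrm P(R_n>r)\le Q(0,r)$. Equality again holds in the reference problem.

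Lemma 2 gives the coupling and the error bound. Termination follows as in Theorem 1, because $S_n\to\Sigma$ almost surely. □

### 4.3. Asymptotic Efficiency

Estimating the covariance has no first-order cost when $n$ is large relative to $\log(1/\alpha)$. No condition relating $n$ to $K$ is needed.

**Theorem 4.** *Under the hypotheses of Theorem 2, suppose also that $\log(1/\alpha)=o(n)$. Then $Proc(T,b)$ satisfies $\mathrm P(\tau\le N)\to1$.*

In this regime, boundary (9) with $m$ fixed satisfies (7) whenever $\log n=o(\log(1/\alpha))$.

**Proof of Theorem 4.** Keep the notation of (8), with $x=\sqrt z$. By the Helmert representation,

$$s_{1j,N}=\frac{\|\sigma_1G_1-\sigma_jG_j\|}{\sqrt{N-1}},$$

where the $G_j$ are independent standard normal vectors in $\mathbb R^{N-1}$, independent of $\xi_1,\dots,\xi_K$.

Fix $\eta$ with $1<\eta<\sqrt{1+\varepsilon}$. With probability tending to one, $\xi_1\ge-x$ and $\|G_1\|\le\eta\sqrt{N-1}$. Condition on such values of $\xi_1$ and $G_1$.

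The variable $V_j=\xi_j+b_Ns_{1j,N}/\sigma_j$ is a Lipschitz function of $(\xi_j,G_j)$ with constant $\sqrt{1+b_N^2/(N-1)}$, which is eventually at most $\kappa$. By Jensen's inequality, its conditional mean is at most $\eta b_N\sigma_{1j}/\sigma_j$.

A $\kappa$-Lipschitz function of a standard normal vector exceeds its mean by $\kappa t$, $t\ge0$, with probability at most $e^{-t^2/2}$ (Ledoux 2001). Hence, conditionally and for $x\ge1$,

$$\mathrm P\Big(V_j>\frac{\eta b_N\sigma_{1j}}{\sigma_j}+\kappa(u_j+x)\Big)\le e^{-(u_j+x)^2/2}\le\sqrt{2\pi}\,\bar\Phi(u_j)\,e^{-(x-1)^2/2}.$$

The last step uses $e^{-(u+1)^2/2}\le\sqrt{2\pi}\,\bar\Phi(u)$ for $u\ge0$. By Lemma 3, the sum of these bounds over $j$ tends to zero. Outside these events, (8) gives

$$\sqrt N(\bar X_{1,N}-\bar X_{j,N})-b_Ns_{1j,N}\ge\big(\kappa(z-2x)-\eta b_N\big)\sigma_{1j}$$

for every $j\ge2$. By (7), the right side is eventually positive, so $T_{1,N}>b_N$. □

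## 5. Analytical Evaluations

### 5.1. Exactness of the Guarantee

**Theorem 5.** *Consider R&S with either procedure and any boundary $b$. Let $\alpha(b)$ be the corresponding level.*

*(a) For every $K\ge2$ and every $\Sigma$, the supremum over $\mu$ of the probability of returning a false hypothesis is $\alpha(b)$. Here a tie for best makes every $H_i$ false.*

*(b) For every $K\ge3$, the supremum over pairs $(\mu,\Sigma)$ with a unique best system is also $\alpha(b)$. If $b_n=o(\sqrt n)$, the infimum of the PCS over these pairs is therefore exactly $1-\alpha(b)$.*

**Proof of Theorem 5.** Theorems 1 and 3 give the upper bounds.

For (a), take $\mu_1=\mu_2=0$ and let the other means tend to $-\infty$, keeping the noise fixed. At each $n$, the statistics of systems 1 and 2 against the rest tend to $+\infty$. Their statistic against each other has the reference law in absolute value. Whenever it crosses $b$, the procedure stops for all sufficiently negative values of the other means. Fatou's lemma gives the lower bound.

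For (b), let one observation be

$$\big(\epsilon+\epsilon\zeta_1,\ \ \zeta_0+\epsilon\zeta_2,\ \ -\zeta_0+\epsilon\zeta_3,\ \ -\epsilon^{-1}+\zeta_4,\ \dots,\ -\epsilon^{-1}+\zeta_K\big),$$

where $\epsilon>0$ and the $\zeta_j$ are independent standard normal variables. System 1 is the unique best. Let $v_n$ be the signed $z$- or $t$-statistic of the sample of $\zeta_0$, which is almost surely nonzero.

As $\epsilon\to0$, the smallest paired statistics of systems 1, 2, and 3 tend to $-|v_n|$, $v_n$, and $-v_n$. If $|v_n|>b_n$ for some $n$, then for all small $\epsilon$ the procedure stops by time $n$ and does not select system 1. Fatou's lemma completes the proof. □

With $\Sigma$ fixed and ties excluded, the worst case can be smaller. For $K=2$ and a single analysis, it is $\alpha(b)/2$.

### 5.2. The Cost of the Bonferroni Correction

Suppose Algorithm 1 uses a boundary with one-sided crossing probability $\alpha/(K-1)$. By Theorems 1 and 3, its actual error probability is at most $2\alpha/(K-1)$ in every configuration.

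To see the cost in observations, fix $\alpha$, take independent systems with common known variance $\sigma^2$ and common gap $\Delta$, and let $K\to\infty$. Put $n_K=2\sigma^2\Delta^{-2}\log K$.

With boundary (3), $b_N^2=O(\log\log K)$ for $N$ of order $n_K$. The largest of $K$ standard normal variables is $(1+o(1))\sqrt{2\log K}$ in probability. So, for each $\varepsilon>0$, $Proc(Z,b)$ stops by $(1+\varepsilon)n_K$ with probability tending to one.

For the corrected rule, apply Lemma 3 at error level $2\alpha/(K-1)$. If that rule selects the best by time $n$ with probability at least a fixed $\gamma$, then

$$\sqrt n\,\Delta/\sigma\ge(1+\sqrt2-o(1))\sqrt{2\log K}.$$

The correction therefore multiplies the sample size by at least $(1+\sqrt2)^2\approx5.83$ in this limit.

### 5.3. Indifference Zones and Elimination

An indifference-zone parameter is not required, but it can be used to guarantee a good selection.

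**Corollary 1.** *Let $\delta>0$. Let $v$ be a random vector with a density on $[0,\delta)^K$, independent of the observations. Run either R&S procedure on $X_n+v$, using a boundary of level at most $\alpha$ with $b_n=o(\sqrt n)$. For every $\mu$, including ties, it stops almost surely. With probability at least $1-\alpha$, the selected system $i$ has $\mu_i>\max_j\mu_j-\delta$.*

**Proof of Corollary 1.** Almost surely $\mu+v$ has a unique largest coordinate, and that coordinate satisfies the stated inequality. Apply Theorem 1 or 3 conditionally on $v$. □

For example, a separate pilot sample can give its winner a bonus near $\delta$ and the others bonuses near zero. If the pilot is right, the gaps become nearly $\Delta_j+\delta$, as in Corollary 2 of Wang et al. (2023).

When $\Sigma$ is known, clearly inferior systems can also be dropped. A union bound is then used for dropping, while the stopping boundary stays the same. Say that $i$ *beats* $j$ at time $n$ if $z_{ij,n}>b_n$.

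**Proposition 2.** *Let $b$ and $b'$ be finite boundaries with $b_n/\sqrt n$ and $b_n'/\sqrt n$ nonincreasing, and with $\alpha_Z(b')\le\epsilon/\binom K2$. At iteration $n$, first drop each $j$ for which $z_{lj,n}>2b_n'+b_n$ for some $l$ not dropped earlier. Then stop if one remaining system beats all other remaining systems. With probability at least $1-\epsilon$, this rule has the same stopping time and selection as $Proc(Z,b)$.*

**Proof of Proposition 2.** With probability at least $1-\epsilon$, every $z_{lj,n}$ computed from the full data is within $b_n'$ of its mean at all times. Work on this event.

If $l$ causes $j$ to be dropped at time $n$, then $(\mu_l-\mu_j)/\sigma_{lj}>(b_n'+b_n)/\sqrt n$. So $l$ has the larger mean and beats $j$ from time $n$ onward. Beating is transitive at each time, because $\sigma_{ij}\le\sigma_{il}+\sigma_{lj}$. Every dropped system is therefore beaten by a remaining one. Hence a system beats all $K-1$ others exactly when it remains and beats all other remaining systems. □

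### 5.4. Limits of the Results

None of the following three conditions can simply be removed.

*Convexity.* For the single false hypothesis $\mathbb R^d\setminus\{\mu\}$, the variable $(Z_1^\dagger)^2$ is chi-square with $d$ degrees of freedom.

*Disjointness.* Take independent systems with equal means and unit variances. The half-spaces $\{x_j>x_1\}$ are all false, yet $\max_jz_{j1,1}\to\infty$ in probability as $K\to\infty$. For this reason an uncorrected boundary is valid for stopping but not for pairwise elimination.

*Nonadaptive allocation.* In the same configuration, observe every system once, and then observe every system except the leader three more times. The leader's mean is about $\sqrt{2\log K}$, and all other means are at most about half of that. All of the leader's two-sample $z$-statistics diverge together.

## 6. Conclusion

For i.i.d. normal vectors, the GLR rule for choosing among disjoint open convex hypotheses can use the critical values of one two-sided test on one mean. This holds at all sample sizes, in every dimension, and with an unknown covariance matrix. In R&S it gives a Bonferroni-free stopping rule with an exact worst-case guarantee. For independent systems, its number of iterations is first-order optimal uniformly in $K$ in the regimes of Theorems 2 and 4.

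Three questions remain open here: (1) which adaptive allocations preserve the exact comparison; (2) which nonnormal models admit one for all convex hypotheses; and (3) how best to use an indifference zone without a pilot sample.

## References

de Heide R (2026) Where does the union bound go? Best-arm identification and strong FWER control. arXiv:2608.19903.

Fan W, Hong LJ, Nelson BL (2016) Indifference-zone-free selection of the best. *Oper. Res.* 64(6):1499–1514.

Frazier PI (2014) A fully sequential elimination procedure for indifference-zone ranking and selection with tight bounds on probability of correct selection. *Oper. Res.* 62(4):926–942.

Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *Proc. 29th Conf. Learning Theory*, 998–1027.

Gutmann S, Maymin Z (1987) Is the selected population the best? *Ann. Statist.* 15(1):456–461.

Hung K, Fithian W (2019) Rank verification for exponential families. *Ann. Statist.* 47(2):758–782.

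Jamieson K, Malloy M, Nowak R, Bubeck S (2014) lil' UCB: An optimal exploration algorithm for multi-armed bandits. *Proc. 27th Conf. Learning Theory*, 423–439.

Jennison C, Turnbull BW (2000) *Group Sequential Methods with Applications to Clinical Trials* (Chapman & Hall/CRC).

Juditsky A, Nemirovski A (2015) On sequential hypotheses testing via convex optimization. arXiv:1412.1605.

Kamae T, Krengel U, O'Brien GL (1977) Stochastic inequalities on partially ordered spaces. *Ann. Probab.* 5(6):899–912.

Kaufmann E, Koolen WM (2021) Mixture martingales revisited with applications to sequential tests and confidence intervals. *J. Machine Learn. Res.* 22(246):1–44.

Khosravi H, Huo X (2026) Rank confidence sequences: Anytime-valid leaderboards. arXiv:2609.32211.

Kim I, Ramdas A (2025) Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

Kim SH, Nelson BL (2001) A fully sequential procedure for indifference-zone selection in simulation. *ACM Trans. Modeling Comput. Simulation* 11(3):251–273.

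Kim SH, Nelson BL (2006) On the asymptotic validity of fully sequential selection procedures for steady-state simulation. *Oper. Res.* 54(3):475–488.

Lai TL (1976) On confidence sequences. *Ann. Statist.* 4(2):265–280.

Ledoux M (2001) *The Concentration of Measure Phenomenon* (American Mathematical Society).

Manole T, Ramdas A (2023) Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* 69(7):4641–4658.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41(5):1397–1409.

Sood A (2025) Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.

Wang H, Ramdas A (2025) Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. *Sequential Anal.* 44(1):56–110.

Wang W, Wan H, Chen X (2023) Bonferroni-free and indifference-zone-flexible sequential elimination procedures for ranking and selection. *Oper. Res.*, https://doi.org/10.1287/opre.2023.2447.
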